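\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{{\bf X}}
\newcommand{\W}{{\bf W}}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Detection Boundary for a Covariate Effect\\
When the Relevant Covariates Vary Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how weak an effect of one covariate can be detected among
$d$ covariates in the unit cube, from $n$ observations with sub-Gaussian errors,
when few covariates matter at any one point. The regression function is bounded,
continuously differentiable and H\"older smooth of order $\beta\ge1$ along each
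axis. At each point at most $s$ partial derivatives are nonzero, for a fixed
$s\ge2$, but which ones may change from point to point. For uniform covariates
and all $s\le d\le e^n$ we find the minimax squared $L_2$ separation up to
constants. It has three regimes. For $n^{1/3}\le d\le e^n$ its order is
\[
 \Big(\frac{\sqrt{\log d}}{n}\Big)^{4\beta/(4\beta+2s-1)}
 +\Big(\frac{\log d}{n}\Big)^{2\beta/(2\beta+s-1)},
\]
so the dimension $s$ in the classical testing rate becomes $2s-1$. In that range
the rate is attained by maximizing split-sample $t$-statistics over windows of
varying dimension and size. The displayed rate is also attained for every
covariate distribution, unknown and arbitrarily confounded, by an exhaustive
search that uses the parameters of the model class. For $n^{1/3}\le d\le e^n$,
confounding therefore costs only a constant factor.
\end{abstract}

\section{Introduction}

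Our subject is the smallest effect of a covariate of interest $X_1$ on a response
$Y$ that can be detected when there are many other covariates
$\W=(X_2,\ldots,X_d)$ and no parametric model. The starting point is a proposal
of Schafer and Doksum (2006). They give up on recovering the regression surface,
fit small models on windows of different dimensions and sizes, and keep the
windows with the largest $t$-statistics. The covariates retained may change from
one part of the covariate space to another. The aim is to escape the curse of
dimensionality without reporting relationships that are due to confounding.

Their theory describes the efficacy of a window and identifies the best window
for certain alternatives. It leaves three questions. If a small local model does
hold everywhere, how weak an effect can any test detect? Does maximizing local
$t$-statistics reach that limit? And how much power must be given up to exclude
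spurious relationships?

We answer these for bounded $C^1$ regression functions on $[0,1]^d$ that have
smoothness $\beta\ge1$ along each axis and at most $s\ge2$ nonzero partial
derivatives at each point. The errors are sub-Gaussian and may be
heteroscedastic. No partition of the covariate space is assumed, and there is no
bound on the number of covariates that matter somewhere.

There are two classical benchmarks. A function of $s$ known covariates can be
estimated with squared error $n^{-4\beta/(4\beta+2s)}$ (Stone (1982)), and it can
be distinguished from zero at squared norm $n^{-4\beta/(4\beta+s)}$ (Ingster and
Suslina (2003)). For uniform covariates we show that the second rate persists when
$d$ is fixed. It deteriorates polynomially in $d$ until $d=n^{2/(4\beta+2s-1)}$,
where it reaches
\begin{equation}\label{plateau}
 n^{-4\beta/(4\beta+2s-1)} .
\end{equation}
After that it depends on $d$ only through $\log d$. Testing thus escapes the curse
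of dimensionality, but its advantage over the estimation benchmark shrinks from
$s/2$ dimensions to half a dimension. For $n^{1/3}\le d\le e^n$ a maximum of local
$t$-statistics is rate optimal under the uniform design. In the same range a
second test has the same rate under every design, although it knows nothing about
the dependence between $X_1$ and $\W$.

Earlier work on local variable selection concerns estimation. Lafferty and
Wasserman (2008) and Bertin and Lecu\'e (2008) let $d$ grow but keep one set of
relevant covariates. So do Jeong and Ro\v ckov\'a (2022), who let the smoothness
vary between boxes. Miller and Hall (2010) allow locally redundant covariates,
with $d$ fixed. The significance of a covariate is studied by A\"{\i}t-Sahalia,
Bickel and Stoker (2001), Comminges and Dalalyan (2013) and Lundborg et al.\
(2024). Their nonparametric rates involve the full dimension and require
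conditions on the design. With no restriction on the model, conditional
independence cannot be tested at all (Shah and Peters (2020)). The rates closest
to ours are those of Kotekal and Gao (2024) for sparse additive signals in white
noise; see Remark \ref{group}.

Section \ref{model} sets out the model and states the detection boundary.
Section \ref{trees} shows that the regression functions are well approximated on
trees. Section \ref{lower} gives the lower bound. Section \ref{select} constructs
the tests for the uniform design, and Section \ref{conf} the test for arbitrary
designs. Proofs are in the Appendix.

\section{Local Sparsity in Nonparametric Regression}\label{model}

We observe $n\ge4$ independent copies of $(\X,Y)$, where $\X=(X_1,\W)$ has
distribution $P$ on $[0,1]^d$ and $Y=\mu(\X)+\epsilon$. Fix an integer $s\ge2$ and
numbers $\beta\ge1$, $L>0$, $\sigma>0$ and $0<\alpha<1/2$. Throughout,
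$s\le d\le e^n$. The constants $c$, $C$, and those implied by $\asymp$, depend only
on $(s,\beta,L,\sigma,\alpha)$. We write $\|\cdot\|$ for the Lebesgue $L_2$ norm
and $|\cdot|$ for the Euclidean norm.

\subsection{The Signal}

Let $r=\lceil\beta\rceil-1$, and let $\F$ be the class of functions $\mu$ that
satisfy the following.
\begin{itemize}
\item[(A1)] $\mu$ is continuously differentiable on $[0,1]^d$, and at each point
at most $s$ of its partial derivatives are nonzero.
\item[(A2)] $|\mu|\le L$, and the restriction $g$ of $\mu$ to any line parallel to
an axis has $r$ derivatives, with
$|g^{(r)}(y)-g^{(r)}(y')|\le L|y-y'|^{\beta-r}$.
\end{itemize}
For example, $\sum_{j\ge2}a_j(x_1)g_j(x_j)$ satisfies (A1) with $s=2$ if the
factors are $C^1$ and the $a_j$ have disjoint supports. Here $X_1$ interacts with
a different covariate on each part of its range.

Let $\F_0$ consist of the members of $\F$ that do not depend on $x_1$. We test
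$H_0\!:\mu\in\F_0$. The signal is measured, as in Doksum and Samarov (1995), by
\begin{equation}
 \Delta^2=E\big[\mu(\X)-E(\mu(\X)\mid\W)\big]^2 .
\end{equation}
Association between $X_1$ and $Y$ that is explained by $\W$ does not contribute to
$\Delta$.

\subsection{The Noise}

The only assumption on the errors is
\begin{itemize}
\item[(A3)] $E(e^{\lambda\epsilon}\mid\X)\le e^{\lambda^2\sigma^2/2}$ for all real
$\lambda$.
\end{itemize}
Their conditional distribution is unknown and may depend on all of $\X$, also
under $H_0$. Binary responses are included.

\subsection{The Power Criterion}

Say that a test {\em detects at $\rho^2$} if, for every error distribution
satisfying (A3), it rejects with probability at most $\alpha$ when $\mu\in\F_0$,
and with probability at least $1-\alpha$ when $\mu\in\F$ and $\Delta^2\ge\rho^2$.
Let $\rho^2_{\rm unif}$ be the infimum of the $\rho^2$ at which some test detects
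when $P$ is uniform. Let $\rho^2_{\rm all}$ be the infimum when a single test must
do so for every $P$. Put $d_n=n^{2/(4\beta+2s-1)}$ and
\[
 \Phi(x)=\Big(\frac{\sqrt x}{n}\Big)^{4\beta/(4\beta+2s-1)}
        +\Big(\frac{x}{n}\Big)^{2\beta/(2\beta+s-1)},
\]
and define
\begin{equation}
 R=\begin{cases}
   \big(d^{(s-1)/2}/n\big)^{4\beta/(4\beta+s)}, & d\le d_n,\\[2pt]
   \Phi\big(\log(ed/d_n)\big), & d>d_n,
 \end{cases}
 \qquad\qquad \bar R=\Phi(\log d).
\end{equation}

\begin{thm}\label{main}
Assume (A1)--(A3), with $s\ge2$, $\beta\ge1$ and $s\le d\le e^n$. Then
\begin{itemize}
\item[(a)] $\rho^2_{\rm unif}\asymp R$;
\item[(b)] $\rho^2_{\rm all}\le C\bar R$;
\item[(c)] if also $d\ge n^{1/3}$, then
$\rho^2_{\rm all}\asymp\rho^2_{\rm unif}\asymp\bar R$.
\end{itemize}
\end{thm}

The rates come from balancing the squared bias $m^{-2\beta}$ at bandwidth $1/m$
against a search cost $B_m/n$, where
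\begin{equation}\label{Bm}
 \Lambda_m=\log\{1+(d/m)^{s-1}\},\qquad
 B_m=m^{s-1}\big(\sqrt{m\Lambda_m}+\Lambda_m\big).
\end{equation}

\begin{lem}\label{balance}
Let $m_*=\max(1,\lfloor R^{-1/(2\beta)}\rfloor)$ and
$\bar m=\max(1,\lfloor\bar R^{-1/(2\beta)}\rfloor)$. Then
\[
 m_*^{-2\beta}\asymp B_{m_*}/n\asymp R,\qquad
 \bar m^{-2\beta}\asymp\bar m^{s-1}\big(\sqrt{\bar m\log d}+\log d\big)/n
 \asymp\bar R .
\]
If $d\ge n^{1/3}$, then $R\asymp\bar R$.
\end{lem}

Theorem \ref{main}(a) follows from this lemma and Theorems \ref{lb} and
\ref{unif}(a) below. Part (b) is Theorem \ref{anyP}. Part (c) then follows because
$\rho_{\rm unif}\le\rho_{\rm all}$.

\subsection{Comparison with Mean Squared Error}

If $d>s$, the null class contains the smooth functions of $X_2,\ldots,X_{s+1}$. By
Stone's lower bound, the null regression function cannot be estimated with
worst-case mean squared error of smaller order than $n^{-2\beta/(2\beta+s)}$. The
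rate $\bar R$ is of smaller order than this whenever
$\log d=o(n^{1/(2\beta+s)})$. In that range Theorem \ref{main}(b) detects effects
that are smaller than the worst-case error of any estimated adjustment for $\W$.

For example, take $\beta=2$ and $s=3$. The estimation benchmark is $n^{-8/14}$.
Under the uniform design the boundary is $n^{-8/11}$ for fixed $d$. For $d=n$ it is
$(\sqrt{\log n}/n)^{8/13}$, with or without confounding.

\section{Local Models on Trees}\label{trees}

Assumption (A1) is pointwise. Two lemmas turn it into a global statement. Call a
vertex of a box even or odd according to the number of its coordinates that are
upper endpoints.

\begin{lem}\label{alt}
Let $f$ be $C^1$ on an open box in $\mathbb R^k$, with
$\prod_{j=1}^k\partial_jf\equiv0$. For every closed sub-box, the values of $f$ at
the even vertices and at the odd vertices form the same multiset.
\end{lem}

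Fix an anchor $z\in[0,1]^d$. For $S\subset\{1,\ldots,d\}$ let
\begin{equation}\label{anchor}
 \mu_S(x)=\sum_{T\subset S}(-1)^{|S\setminus T|}\mu(x_T,z_{T^c}).
\end{equation}
Then $\mu_S$ depends only on $x_S$, and $\mu=\sum_S\mu_S$ by M\"obius inversion.
This is the anchored decomposition; see Kuo et al.\ (2010).

\begin{lem}\label{few}
Under (A1), for any anchor, $\mu_S\equiv0$ when $|S|>s$, and at each $x$ at most
$8^s$ of the numbers $\mu_S(x)$ are nonzero.
\end{lem}

Divide $[0,1]$ into $m$ equal intervals and place the $r+1$ Gauss--Legendre nodes
in each. Let $G$ be the set of all $(r+1)m$ nodes. For $y\in G$ let $\ell_y$ be the
Lagrange polynomial of $y$ on its interval, extended by zero, and put
\[
 \psi_y=\ell_y/\|\ell_y\|,\qquad \varphi_y=\psi_y-\textstyle\int_0^1\psi_y .
\]
Gauss quadrature is exact in degree $2r$, so the $\psi_y$ are orthonormal. A
{\em cell} is a pair $(S,u)$ with $|S|\le s$ and $u\in G^S$. Write
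$\varphi_{S,u}(x)=\prod_{j\in S}\varphi_{u_j}(x_j)$, and define $\psi_{S,u}$ and
$\ell_{S,u}$ in the same way.

The cells needed to approximate $\mu$ form a tree of depth $s$ with $O(m^s)$
nodes. Covariates are chosen only at its $O(m^{s-1})$ internal nodes. The gap
between these two counts is the source of the half dimension in (\ref{plateau}).

\begin{prop}\label{spaces}
There is a constant $C_1\ge2$ such that the following holds for every $m\ge1$,
with
\[
 D=C_1m^s,\qquad H=C_1m^{s-1}\log d,\qquad \eta=C_1m^{-\beta},\qquad
 \zeta=C_1m^{-1/4}.
\]
\begin{itemize}
\item[(a)] There are families $\V$ and $\V_0$, each of at most $e^H$ linear spaces
of dimension at most $D$. The spaces in $\V_0$ consist of functions free of $x_1$.
Every member of $\F$ is within $\eta$ in sup norm of a space in $\V$, and every
member of $\F_0$ is within $\eta$ of a space in $\V_0$.
\item[(b)] $\F$ and $\F_0$ have $\zeta$-nets $\N\subset\F$ and $\N_0\subset\F_0$ in
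sup norm, each with at most $e^H$ elements.
\end{itemize}
\end{prop}

A {\em window} is a triple $\gamma=(S,j,u)$ with $1\in S$, $|S|\le s$, $j\in S$ and
$u\in G^{S\setminus\{j\}}$. It consists of the $|G|$ cells on $S$ that extend $u$.
Thus a window selects a location for each covariate in $S\setminus\{j\}$ and fits a
curve in $x_j$. There are at most $C(dm)^{s-1}$ windows, and a cell lies in at
most $s$ of them. Let $\varphi_\gamma$ be the vector of the functions
$\varphi_{S,\cdot}$ of the cells in $\gamma$, and let
$\theta_\gamma=\int\mu\varphi_\gamma\,dx$. Under $H_0$ every $\theta_\gamma$ is
zero.

\begin{prop}\label{windows}
Let $P$ be uniform and $\mu\in\F$. Then
$\sum_\gamma|\theta_\gamma|^2\le s\Delta^2$. There are constants $c_2,C_2>0$ such
that, if $\Delta\ge C_2m^{-\beta}$, some set $\Gamma$ of at most $C_2m^{s-1}$
windows has $\sum_{\gamma\in\Gamma}|\theta_\gamma|^2\ge c_2\Delta^2$.
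\end{prop}

\begin{rem}
Lemmas \ref{alt} and \ref{few} and Proposition \ref{spaces} are tools here, and we
claim no priority for them. Lachapelle et al.\ (2023) show that a $C^2$ function
that depends on one block of variables at each point is additive over the blocks.
The count in Lemma \ref{few} uses the granularity of the Fourier coefficients of
low-degree Boolean functions (O'Donnell (2014)). The tree is grown by the argument
behind the sunflower lemma of Erd\H os and Rado (1960). Lemma \ref{alt} fails for
Lipschitz functions: $\min_jx_j$ has one nonzero partial derivative almost
everywhere.
\end{rem}

\section{Least Favorable Alternatives}\label{lower}

The hard alternatives choose a new covariate at random in every part of the space.
Take $s-1$ disjoint pools of $q=\lfloor(d-1)/(s-1)\rfloor$ covariates from
$X_2,\ldots,X_d$. For each word $(k_1,\ldots,k_l)\in\{1,\ldots,m\}^l$ with
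$1\le l\le s-1$, draw an index $j(k_1,\ldots,k_l)$ uniformly from pool $l$. Set
$j(\emptyset)=1$. For each word $k$ of length $s$ draw a fair sign $\xi_k$. All
draws are independent. Let $\kappa$ be a $C^\infty$ function with compact support
in $(0,1)$, $\int\kappa=0$ and $\int\kappa^2=1$, and put
\begin{equation}\label{prior}
 \mu(x)=\rho\sum_{k\in\{1,\ldots,m\}^s}\xi_k\prod_{l=1}^s
 \kappa\big(mx_{j(k_1,\ldots,k_{l-1})}-k_l+1\big).
\end{equation}
The part on which two independent draws agree is a branching process with mean
offspring $m/q$. The change of regime at $d_n$ occurs where this mean is of order
one.

\begin{thm}\label{lb}
For every integer $m\ge1$, $\rho^2_{\rm unif}\ge c\min(m^{-2\beta},B_m/n)$. The
bound already holds for responses $Y=\pm\sigma$ and the simple null hypothesis
that $Y$ is symmetric and independent of $\X$.
\end{thm}

\begin{rem}\label{group}
The proof uses Ingster's second moment method. The factor $\Lambda_m$ has the form
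$\log(1+N/M^2)$ that is familiar from detecting $M$ active components among $N$;
see Baraud (2002), and Kotekal and Gao (2024) for components that are functions.
There $M$ and $N$ are part of the model. Here $M=m^{s-1}$ and $N=(dm)^{s-1}$ have
to be derived from (A1), and both grow as the bandwidth shrinks. This is what
changes the exponent of $n$.
\end{rem}

\section{Window Selection}\label{select}

Let $P$ be uniform. Split the sample into four parts of size
$n_0=\lfloor n/4\rfloor$. Let $\widehat\theta^{(l)}_\gamma$ be the average of
$Y\varphi_\gamma(\X)$ over part $l$, and let $\sigma_0^2=s(L^2+\sigma^2)$. For two
vectors of equal length define
\begin{equation}
 t(\widehat\theta,\widehat\theta')
 =\frac{\sqrt{n_0}\,\ip{\widehat\theta}{\widehat\theta'}}
       {\sigma_0|\widehat\theta|},
\end{equation}
with value zero if $\widehat\theta$ is zero or empty. The first argument supplies
a direction, and the ratio compares the signal in that direction with a bound on
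its standard error. Statistics of this kind are used by Kim and Ramdas (2024) and
Lundborg et al.\ (2024). The local $t$-statistic of a window is
$t_\gamma=t(\widehat\theta^{(1)}_\gamma,\widehat\theta^{(2)}_\gamma)$.

The {\em pooled test} uses $m=m_*$. If $d\le m$, let $\K$ be the set of all
windows. Otherwise let $\K=\{\gamma:t_\gamma>A_0\sqrt{\Lambda_m}\}$. Write
$\theta_\K$ and $\widehat\theta^{(l)}_\K$ for the vectors obtained by stacking over
$\gamma\in\K$. Reject if
$t(\widehat\theta^{(3)}_\K,\widehat\theta^{(4)}_\K)>\alpha^{-1/2}$.

The {\em maximum test} rejects if $t_\gamma>A_0\sqrt{\log d}$ for some window at
some $m\le(n/\log d)^{1/s}$. It chooses the covariates, the location and the
bandwidth by maximizing $t$.

\begin{thm}\label{unif}
Let $P$ be uniform. There are constants $A_0$ and $A$ such that
\begin{itemize}
\item[(a)] the pooled test detects at $AR$, for all $s\le d\le e^n$;
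\item[(b)] the maximum test detects at $A\bar R$, if also $d\ge n^{1/3}$.
\end{itemize}
\end{thm}

For fixed $s$ both tests take time polynomial in $n$ and $d$. Part (b) supports the
principle of Schafer and Doksum (2006), although $t_\gamma$ is not their least
squares slope statistic.

\section{Critical Values under Confounding}\label{conf}

For a general design the $t_\gamma$ can be large under $H_0$. Permuting $X_1$ does
not repair this, since $X_1$ need not be independent of $\W$. We therefore reject
only if every candidate adjustment for $\W$ is contradicted by the data.

Apply Proposition \ref{spaces} with $m=\bar m$. In this section a function is
identified with the vector of its values at $\X_1,\ldots,\X_n$, and
$Y=(Y_1,\ldots,Y_n)$.

The first step is a coarse check. For $f\in\N$ and $f_0\in\N_0$ let
\[
 w_{f,f_0}={\rm sign}(f-f_0)\,(|f-f_0|-2\zeta)_+
\]
pointwise. Call $f_0$ {\em tenable} if, for every $f\in\N$, the vector
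$w=w_{f,f_0}$ satisfies
\begin{equation}\label{tenable}
 \ip{Y-f_0}{w}\le\zeta\sum_i|w_i|+A_1\sqrt H\,|w| .
\end{equation}

The second step measures the gain from adding a tree to a null tree. For
$V_0\in\V_0$ and $V\in\V$, let $Q$ be the orthogonal projection in $\mathbb R^n$
onto the orthogonal complement of $V_0$ in $V+V_0$. Put
\begin{equation}\label{U}
 U(f_0,V_0,V)=|QY|^2-\sum_iQ_{ii}\,\{Y_i-f_0(\X_i)\}^2 .
\end{equation}
Reject if no $f_0$ is tenable, or if
\begin{equation}\label{minmax}
 \min_{f_0\ {\rm tenable}}\ \min_{V_0\in\V_0}\ \max_{V\in\V}\ U(f_0,V_0,V)
 >A_2\,n\bar R .
\end{equation}

\begin{thm}\label{anyP}
There are constants $A_1$, $A_2$ and $A$ such that, for all $s\le d\le e^n$, this
test detects at $A\bar R$ under every distribution $P$ on $[0,1]^d$.
\end{thm}

\begin{rem}
Maxima of projection statistics of this form go back to Baraud, Huet and Laurent
(2003), for one linear null model and homoscedastic errors. Here the error
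variances are unknown, and up to order $m^s$ observations may have leverage near
one. That number can exceed the whole signal $n\Delta^2$. The coarse check deals
with both difficulties. It makes the variance correction in (\ref{U}) accurate,
and it catches signals concentrated on so few observations that a null tree could
interpolate them.
\end{rem}

\begin{rem}
The test (\ref{minmax}) uses $s$, $\beta$, $L$ and $\sigma$, and we have no fast
algorithm for it. All our constants grow quickly with $s$. For $d<n^{1/3}$ we
assert only that $cR\le\rho^2_{\rm all}\le C\bar R$.
\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{balance}}

Since $\log d\le n$, both $R$ and $\bar R$ are bounded. Hence
$m_*\asymp R^{-1/(2\beta)}$ and $\bar m\asymp\bar R^{-1/(2\beta)}$. Write $m=m_*$.

If $d\le d_n$, then $R\le d_n^{-2\beta}$, so $m\ge d$ and
$\Lambda_m\asymp(d/m)^{s-1}$. Therefore
$B_m\asymp m^{s/2}d^{(s-1)/2}\asymp nm^{-2\beta}$.

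For any $x>0$, a number $m'\asymp\Phi(x)^{-1/(2\beta)}$ is of the order of the
smaller of $(n/\sqrt x)^{1/(2\beta+s-1/2)}$ and $(n/x)^{1/(2\beta+s-1)}$. Thus
\begin{equation}\label{bal}
 (m')^{2\beta+s-1}\big(\sqrt{m'x}+x\big)\asymp n .
\end{equation}
Taking $x=\log d$ gives the claim about $\bar m$.

If $d>d_n$, put $x=\log(ed/d_n)\ge1$. Then
$d_n^{-2\beta}\le R\le2x\,d_n^{-2\beta}$, so $d_n/(2\sqrt{2x})\le m\le d_n$. This
gives $\Lambda_m\asymp x$, and (\ref{bal}) applies again.

Finally $d_n\le n^{2/7}$. If $d\ge n^{1/3}$, then $d_n\le d^{6/7}$ and
$\log(ed/d_n)\asymp\log d$. \qed

\subsection{Proof of Lemma \ref{alt}}

It is equivalent to show that the alternating sum of $g(f)$ over the vertices
vanishes for every polynomial $g$. We use induction on $k$. For $k=1$ the function
is constant. For $k>1$ write points as $(x,y)$ with $x\in\mathbb R^{k-1}$, and let
$f_y=\partial_kf$.

{\em Step 1.} Fix $(x_0,y_0)$ with $f_y(x_0,y_0)\ne0$, say positive. By continuity
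there are an open box $B\ni x_0$, numbers $y_-<y_0<y_+$ and $t_-<t_+$, and a
neighborhood $I\subset(y_-,y_+)$ of $y_0$ such that $f_y>0$ on $B\times[y_-,y_+]$
and
\[
 f(x,y_-)<t_-<f(x,y)<t_+<f(x,y_+)\qquad(x\in B,\ y\in I).
\]
For $t\in(t_-,t_+)$ the equation $f(x,h_t(x))=t$ defines a $C^1$ function
$h_t:B\to(y_-,y_+)$ with $\partial_jh_t=-\partial_jf/f_y$. So $h_t$ satisfies the
hypothesis in dimension $k-1$. For $y\in I$ we have $f(x,y)>t$ exactly when
$h_t(x)<y$. By induction, every closed box in $B$ has equally many even and odd
vertices with $f(\cdot,y)>t$. As $t$ is arbitrary, the values of $f(\cdot,y)$ at
its even and odd vertices form the same multiset, for each $y\in I$.

{\em Step 2.} Fix a closed box in $B$. There are finitely many bijections between
its even and odd vertices. One of them therefore matches the values of
$f(\cdot,y)$ along a sequence $y\to y_0$ with $y\ne y_0$. By continuity it matches
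the values at $y_0$, and by taking difference quotients it matches those of
$f_y(\cdot,y_0)$. So every function of the pair $(f,f_y)(\cdot,y_0)$ has alternating
sum zero on the box.

{\em Step 3.} Fix any $y_0$ and $\delta>0$, and consider
$g'(f)f_y{\bf 1}\{|f_y|>\delta\}$ as a function of $x$ at $y=y_0$. Every $x_0$ has
a neighborhood in which all alternating sums of this function vanish. If
$f_y(x_0,y_0)\ne0$ this is Step 2, and otherwise the function is zero near $x_0$.
Alternating sums add when a box is subdivided, so by compactness they vanish on
every closed box. Letting $\delta\to0$, the same holds for
$\partial_y\{g(f)\}(\cdot,y_0)$. Integration over $y_0$ completes the induction.
\qed

\subsection{Proof of Lemma \ref{few}}

Let $|S|>s$. By (A1), Lemma \ref{alt} applies to $\mu$ as a function of $x_S$ with
the other coordinates fixed. Its conclusion extends to boxes that touch the
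boundary of the cube, because alternating sums of polynomials in $\mu$ are
continuous in the box. Hence the sum (\ref{anchor}) vanishes, and it still
vanishes when $\mu$ is replaced by any function of $\mu$.

Fix $x$. For $\omega\in\{0,1\}^d$ let $F(\omega)$ be the value of $\mu$ at the point
whose $j$th coordinate is $x_j$ if $\omega_j=1$ and $z_j$ otherwise. The
coefficient of $\prod_{j\in S}\omega_j$ in the multilinear expansion of $F$ is
$\mu_S(x)$. By the first paragraph, each indicator ${\bf 1}\{F=t\}$ is a
multilinear polynomial of degree at most $s$, and its coefficients are integers.

Substitute $\omega_j=(1-\xi_j)/2$. The coefficients of the indicators in the
characters $\prod_{j\in T}\xi_j$ are then integer multiples of $2^{-s}$. By
Parseval's identity their squares, summed over $T$ and $t$, add to one. So at most
$4^s$ characters occur in all the indicators together, and hence in
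$F=\sum_tt\,{\bf 1}\{F=t\}$. Each expands into at most $2^s$ monomials in $\omega$.
\qed

\subsection{Proof of Proposition \ref{spaces}}\label{pfspaces}

The first two steps hold for any anchor.

{\em Interpolation.} Let $I\mu_S=\sum_{u\in G^S}\mu_S(u)\ell_{S,u}$. Interpolation
in one coordinate has bounded norm on bounded functions, and it reproduces
polynomials of degree $r$ on each interval. By (A2) and Taylor's theorem its error
on $\mu_S$ is at most $Cm^{-\beta}$. Telescoping over the coordinates in $S$ gives
$|\mu_S-I\mu_S|\le Cm^{-\beta}$.

Fix $x$, and draw $Z_j$ independently and uniformly from the $r+1$ nodes in the
interval that contains $x_j$. If $I\mu_S(x)\ne0$, then $\mu_S(Z)\ne0$ with
probability at least $(r+1)^{-s}$. Lemma \ref{few}, applied at $Z$ and at $x$, now
gives
\begin{equation}\label{overlap}
 \#\{S:I\mu_S(x)\ne0\}\le\{8(r+1)\}^s,\qquad
 \sum_S|\mu_S(x)-I\mu_S(x)|\le Cm^{-\beta}.
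\end{equation}

{\em The tree.} Call a cell $(S,u)$ active if $\mu_S(u)\ne0$. Fix any cell $(T,v)$,
and consider the active cells $(S,u)$ with $S\supsetneq T$ and $u_T=v$. At most
$8^s$ of them can have pairwise disjoint sets $S\setminus T$. Otherwise one point
$x$ would agree with all of them, contrary to Lemma \ref{few}. Let $J(T,v)$ be the
union of a maximal disjoint collection of these sets. It has at most $s8^s$
elements and meets every such $S\setminus T$.

Start from the empty cell. Give each node $(T,v)$ with $|T|<s$ the children
obtained by adding one covariate $j\in J(T,v)$ with any value in $G$. Every active
cell is reached, since a node that it properly extends has a child that it
extends. The tree has at most $Cm^s$ nodes, of which at most $Cm^{s-1}$ are
internal.

{\em Part (a).} The tree is determined by the sets $J$ at its nodes of depth less
than $s$. There are at most $Cm^{s-1}$ such nodes, and at most $(d+1)^{s8^s}$
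choices for each set. So there are at most $\exp(Cm^{s-1}\log d)$ possible trees.
To each attach the span of the $\ell_{S,u}$ over its nodes, and let $\V$ be the
family of these spans. The span for $\mu$ contains $\sum_SI\mu_S$, and
(\ref{overlap}) bounds the error. If $\mu\in\F_0$, no active cell involves $x_1$.
So $\V_0$ can be taken from the trees that do not use that covariate.

{\em Part (b).} Apply (a) with $m'=\lceil m^{1/4}\rceil\le m$. The error is
$\eta'=C(m')^{-\beta}\le Cm^{-1/4}$. In each space, the sup norm ball of radius
$L+\eta'$ is covered by $(3+2L/\eta')^{C(m')^s}$ balls of radius $\eta'$. Hence
$\F$ is covered by balls of radius $2\eta'$, and the logarithm of their number is
at most
\[
 C(m')^s\log(2m')+C(m')^{s-1}\log d\le Cm^{s-1}\log d ,
\]
because $s/4<s-1$. From each ball choose a member of $\F$ and a member of $\F_0$,
when they exist. This gives $4\eta'$-nets. \qed

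\subsection{Proof of Proposition \ref{windows}}

Let $E_j$ denote integration over $x_j$ and put $\nu=\mu-E_1\mu$, so that
$\|\nu\|=\Delta$. The function $\varphi_{S,u}$ is the image of $\psi_{S,u}$ under
the orthogonal projection $\prod_{j\in S}(1-E_j)$. The $\varphi_{S,u}$ with
different $S$ are orthogonal. Therefore
\begin{equation}\label{bessel}
 \Big\|\sum a_{S,u}\varphi_{S,u}\Big\|^2\le\sum a_{S,u}^2
\end{equation}
for all coefficients. By duality, $\sum\ip{\nu}{\varphi_{S,u}}^2\le\Delta^2$. If
$1\in S$, then $\ip{\nu}{\varphi_{S,u}}=\ip{\mu}{\varphi_{S,u}}$, which we call
$\theta_{S,u}$. A cell lies in at most $s$ windows, so the first claim follows.

{\em The anchor.} Let $\mu=\sum_T\mu^T$ be the orthogonal ANOVA decomposition, in
which $\mu^T$ depends on $x_T$ and has mean zero in each of these coordinates.
Lemma \ref{few} gives $\mu^T=0$ for $|T|>s$. Insert the decomposition in
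(\ref{anchor}). The term $\mu^T$ contributes only if $T\supset S$, and then it
contributes $2^{|S|}$ signed copies of itself. All the copies are orthogonal as
functions of $(x,z)$. Hence
\[
 \int\sum_{S\ni1}\|\mu_S\|^2\,dz
 =\sum_{S\ni1}2^{|S|}\sum_{T\supset S}\|\mu^T\|^2
 \le3^s\sum_{T\ni1}\|\mu^T\|^2=3^s\Delta^2 .
\]
Choose an anchor with $\sum_{S\ni1}\|\mu_S\|^2\le3^s\Delta^2$, and put
$f=\sum_{S\ni1}I\mu_S$. The terms $\mu_S$ with $1\notin S$ are orthogonal to $\nu$,
so $\ip{\nu}{\sum_{S\ni1}\mu_S}=\Delta^2$. For $C_2$ large, (\ref{overlap}) gives
\begin{equation}\label{fprop}
 \ip{\nu}{f}\ge\Delta^2/2,\qquad \sum_{S\ni1}\|I\mu_S\|^2\le C\Delta^2 .
\end{equation}

{\em Centering.} Substitute $\psi_y=\varphi_y+\int\psi_y$ in each factor of each
$I\mu_S$. This gives an expansion $f=\sum a_{T,v}\varphi_{T,v}$ in which
$a_{T,v}\ne0$ only if $(T,v)$ is a restriction of an active cell. For $T\ni1$ the
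coefficients satisfy
\[
 \sum_va_{T,v}\psi_{T,v}=\Big(\prod_{j\notin T}E_j\Big)\sum_{S\supset T}I\mu_S .
\]
By orthonormality and the first part of (\ref{overlap}),
$\sum_va_{T,v}^2\le C\sum_{S\supset T}\|I\mu_S\|^2$. Each $S$ has at most $2^s$
subsets, so (\ref{fprop}) yields $\sum_{T\ni1}\sum_va_{T,v}^2\le C\Delta^2$. Let
$\mathcal A$ be the set of cells with $T\ni1$ and $a_{T,v}\ne0$. Then
\[
 \Delta^2/2\le\ip{\nu}{f}=\sum_{\mathcal A}a_{T,v}\theta_{T,v}
 \le C\Delta\Big(\sum_{\mathcal A}\theta_{T,v}^2\Big)^{1/2}.
\]

{\em Counting.} It remains to cover $\mathcal A$ by $Cm^{s-1}$ windows. In the tree
of Section \ref{pfspaces}, group the children of each internal node by the
covariate $j$ that was added. There are at most $Cm^{s-1}$ groups, and they contain
every nonempty active cell. Restrict a group to one of its at most $2^s$ sets of
covariates $T\ni1$. If $j\in T$ the result is a window. If $j\notin T$ it is a
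single cell, which lies in a window. \qed

\subsection{Proof of Theorem \ref{lb}}

Two terms of (\ref{prior}) have disjoint compact supports, because at the first
letter where their words differ they use the same covariate on different
intervals. So (A1) holds. Along an axis, the derivatives of order $l\le r+1$ are
bounded by $C\rho m^l$. Thus (A2) holds, and $|\mu|\le\sigma$, if
$\rho\le cm^{-\beta}$. Also $E_1\mu=0$ and $\|\mu\|=\rho$, so $\Delta=\rho$.

Let $Y=\pm\sigma$ with probabilities $\{1\pm\mu(\X)/\sigma\}/2$. Then (A3) holds by
Hoeffding's lemma. Let $\chi^2$ be the chi-square divergence of the mixture over
(\ref{prior}) from the distribution with $\mu=0$. For independent draws $\mu$ and
$\mu'$,
\[
 1+\chi^2=E\big(1+\ip{\mu}{\mu'}/\sigma^2\big)^n
 \le E\exp\big(n\ip{\mu}{\mu'}/\sigma^2\big).
\]
The pools are disjoint and $\int\kappa=0$. So a term of $\mu$ is orthogonal to a
term of $\mu'$ unless they have the same covariates and the same word. In that
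case their inner product is $\rho^2m^{-s}\xi_k\xi_k'$.

Let $Z$ be the number of words of length $s-1$ along which the two draws choose the
same covariates. It is generation $s-1$ of a Galton--Watson process with
Binomial$(m,1/q)$ offspring. Put $b=n\rho^2/(\sigma^2m^s)$ and
$\lambda_0=m\log\cosh b$. Averaging first over the signs and then over one
generation at a time gives
\[
 1+\chi^2\le Ee^{\lambda_0Z}=e^{\lambda_{s-1}},\qquad
 \lambda_{l+1}=m\log\Big(1+\frac{e^{\lambda_l}-1}{q}\Big)
 \le\frac{e^{\lambda_l}-1}{\omega},
\]
where $\omega=q/m\ge d/(2sm)$.

Suppose $\rho^2\le\delta\sigma^2B_m/(2n)$ for a small $\delta\in(0,1)$. Then
$b\le\delta\max(\sqrt{\Lambda_m/m},\Lambda_m/m)$, and so
$\lambda_0\le m\min(b^2,b)\le\delta\Lambda_m$. We use $e^\lambda-1\le2\lambda$ for
$0\le\lambda\le1$.

If $\omega\le2$, then $\Lambda_m\le(2s\omega)^{s-1}$. For small $\delta$, induction
gives $\lambda_l\le\delta\,2^l(2s)^{s-1}\omega^{s-1-l}\le1$ for $l\le s-1$.

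If $\omega>2$, then $\Lambda_m\le C\log\omega$. For $C\delta\le1$ this gives
$\lambda_1\le(\omega^{C\delta}-1)/\omega\le C\delta$, and afterwards
$\lambda_{l+1}\le2\lambda_l/\omega\le\lambda_l$.

In both cases $\lambda_{s-1}\le C\delta$. The two error probabilities of any test
add to at least $1-\sqrt{\chi^2}/2$, which exceeds $2\alpha$ for small $\delta$.
\qed

\subsection{Proof of Theorem \ref{unif}}

We have $E(Y^2\mid\X)\le L^2+\sigma^2$, and a cell lies in at most $s$ windows. By
(\ref{bessel}), for any fixed set $\K$ of windows, $\widehat\theta^{(l)}_\K$ has mean
$\theta_\K$ and covariance at most $\sigma_0^2/n_0$ times the identity.

\begin{lem}\label{tstat}
Let $t$ be computed from two parts of the sample for a fixed set $\K$, and let $p$
be the length of $\theta_\K$.
\begin{itemize}
\item[(i)] If $\theta_\K=0$, then $\Pr(t>\tau)\le\tau^{-2}$ for $\tau>0$.
\item[(ii)] For $0<\delta<1$ there is $C_\delta$ such that $\Pr(t>\tau)\ge1-\delta$
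whenever $\tau\ge1$ and $n|\theta_\K|^2\ge C_\delta(\tau\sqrt p+\tau^2)$.
\item[(iii)] Let $\tau=A_0\sqrt x$ with $A_0\ge1$ and $m^sx\le C'n$. If
$\sqrt{n_0}\,|\theta_\gamma|\le\sigma_0\tau/2$, then
$\Pr(t_\gamma>\tau)\le e^{-cA_0x}$, where $c$ may also depend on $C'$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\vartheta=\sqrt{n_0}\,\theta_\K/\sigma_0$, and let $\widehat\vartheta$ be the
first estimate on the same scale. Given $\widehat\vartheta\ne0$, the statistic has
mean $\ip{\widehat\vartheta}{\vartheta}/|\widehat\vartheta|$ and variance at most
one. This proves (i).

Put $k=\sqrt{3/\delta}$, and take $C_\delta$ so large that $|\vartheta|\ge2k$. By
Chebyshev's inequality, with probability at least $1-\delta$,
\[
 \ip{\widehat\vartheta}{\vartheta}\ge|\vartheta|^2-k|\vartheta|,\qquad
 |\widehat\vartheta|\le|\vartheta|+k\sqrt p,\qquad
 t\ge\ip{\widehat\vartheta}{\vartheta}/|\widehat\vartheta|-k .
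\]
Then $t\ge\min\{|\vartheta|/4,\ |\vartheta|^2/(4k\sqrt p)\}-k$, which proves (ii).

For (iii), condition on the first part. For a unit vector $e$, the function
$h=\ip{e}{\varphi_\gamma}$ has $\|h\|\le1$ and $\sup|h|\le Cm^{s/2}$. So
$E|Yh(\X)|^l\le l!\,C^lm^{s(l-2)/2}$ for $l\ge2$. The conditional mean of $t_\gamma$
is at most $\tau/2$. Bernstein's inequality bounds the probability by
$\exp\{-c\tau^2/(1+\tau\sqrt{m^s/n})\}$, and $\tau\sqrt{m^s/n}\le A_0\sqrt{C'}$.
\end{proof}

{\em Part (a).} Write $m=m_*$, $M=m^{s-1}$ and $\delta=\alpha/4$. The set $\K$ is
independent of parts 3 and 4, so Lemma \ref{tstat}(i) gives the level. Now let
$\Delta^2\ge AR$. By Lemma \ref{balance}, $n\Delta^2\ge cAB_m$, and Proposition
\ref{windows} applies if $A$ is large.

If $d\le m$, then $|\theta_\K|^2\ge c_2\Delta^2$ and
$1\le\sqrt p\le C(d^{s-1}m^s)^{1/2}\le CB_m$. Lemma \ref{tstat}(ii) gives the power.

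Let $d>m$, so that $\Lambda_m\ge\log2$. By Lemma \ref{balance},
$m^s\Lambda_m\le m^{2\beta}B_m\le Cn$. Choose $A_0\ge2$ so that the bound in Lemma
\ref{tstat}(iii), with $x=\Lambda_m$, is at most $e^{-\Lambda_m}$. Then
$\tau=A_0\sqrt{\Lambda_m}\ge1$. By Proposition \ref{windows}, at most $Cn\Delta^2$
windows violate the condition on $\theta_\gamma$ in (iii). Hence
\[
 E|\K|\le C(dm)^{s-1}e^{-\Lambda_m}+Cn\Delta^2\le C(M^2+n\Delta^2).
\]
By Markov's inequality, $p\le Cm(M^2+n\Delta^2)$ with probability at least
$1-\delta$. Since $n\Delta^2\ge cAM\sqrt m\ge cAm$, this implies
$\sqrt p\le CA^{-1/2}n\Delta^2$.

The windows in $\Gamma$ with $|\theta_\gamma|^2\ge c_2\Delta^2/(2C_2M)$ have total
squared signal at least $c_2\Delta^2/2$. Each of them satisfies
$n|\theta_\gamma|^2\ge cA(\sqrt{m\Lambda_m}+\Lambda_m)$. For large $A$, Lemma
\ref{tstat}(ii) shows that each is kept with probability at least $1-\delta$. Apply
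Markov's inequality to the squared signal of those that are dropped. This gives
$|\theta_\K|^2\ge c_2\Delta^2/4$ with probability at least $1-2\delta$.

On these two events, and for large $A$, Lemma \ref{tstat}(ii) applies to the final
statistic conditionally on $\K$. The power is at least $1-4\delta=1-\alpha$.

{\em Part (b).} Since $d\ge n^{1/3}$, at most $d^C$ statistics are examined, and each
has $m^s\log d\le n$. Lemma \ref{tstat}(iii) with $x=\log d$ and a union bound give
the level for large $A_0$. The value $\bar m$ is examined, because
$\bar m\le(n/\log d)^{1/(2\beta+s-1)}$. Let $\Delta^2\ge A\bar R$. By Proposition
\ref{windows} and Lemma \ref{balance}, some window at $\bar m$ has
$n|\theta_\gamma|^2\ge cA(\sqrt{\bar m\log d}+\log d)$. Lemma \ref{tstat}(ii) gives
the power. \qed

\subsection{Proof of Theorem \ref{anyP}}

We use two published inequalities.
\begin{itemize}
\item (Hanson--Wright; Rudelson and Vershynin (2013).) Let the $\epsilon_i$ be
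independent and sub-Gaussian as in (A3). If a matrix $B$ has zero diagonal,
squared Frobenius norm at most $D$ and operator norm at most one, then
$\Pr(|\epsilon^TB\epsilon|>y)\le2\exp\{-c\min(y^2/D,y)\}$.
\item (Talagrand (1995).) If $Z$ is a convex $1$-Lipschitz function of independent
variables in $[-L,L]$, then $\Pr(|Z-{\rm med}\,Z|>y)\le4e^{-y^2/(16L^2)}$. In
particular ${\rm med}\,Z\ge(EZ^2)^{1/2}-8L$ when $Z\ge0$.
\end{itemize}
The use of the second for the distance to a subspace follows Tao and Vu (2006). By
Lemma \ref{balance} and $\zeta^2D\le Cm^{s-1/2}$,
\begin{equation}\label{budget}
 1\le H,\qquad H+\sqrt{DH}+\zeta^2D+n\eta^2\le Cn\bar R .
\end{equation}
We choose $A_1$, $A_2$ and $A$ in that order. Once $A_1$ is chosen, $C$ may depend
on it.

{\em Step 1: the noise.} Condition on the covariates. Each $Q$ has rank at most
$D$, and $0\le Q_{ii}\le1$. Its off-diagonal part therefore meets the conditions on
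$B$. Put $b=\sum_iQ_{ii}(\mu-f_0)_i^2$, and consider the inequalities
\begin{gather*}
 |\ip{\epsilon}{w_{f,f_0}}|\le A_1\sqrt H\,|w_{f,f_0}|,\qquad
 |\ip{\epsilon}{Q\mu}|\le A_1\sqrt H\,|Q\mu|,\\
 \Big|\sum_iQ_{ii}\epsilon_i(\mu-f_0)_i\Big|\le A_1\sqrt{Hb},\qquad
 \Big|\sum_{i\ne j}Q_{ij}\epsilon_i\epsilon_j\Big|\le A_1(\sqrt{DH}+H).
\end{gather*}
As $f$, $f_0$, $V_0$ and $V$ vary there are at most $4e^{3H}$ of them. For
$A_1\ge1$ each fails with probability at most $2e^{-cA_1H}$. Choose $A_1$ so that
all hold with probability at least $1-\alpha/2$, and call this event $\mathcal E$.

{\em Step 2: tenable functions.} Fix $f_*\in\N$ within $\zeta$ of $\mu$. Work on
$\mathcal E$, let $f_0$ be tenable, and put $w=w_{f_*,f_0}$. Pointwise,
\begin{equation}\label{ptw}
 (\mu-f_0)\,w\ge w^2+\zeta|w|,\qquad (\mu-f_0)^2\le2w^2+18\zeta^2 .
\end{equation}
These two inequalities hold for every $f_0\in\N_0$. The first, with
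(\ref{tenable}), gives $|w|^2\le2A_1\sqrt H\,|w|$ for the vector $w$. That is,
\begin{equation}\label{wsmall}
 |w_{f_*,f_0}|^2\le4A_1^2H\qquad\text{for every tenable }f_0 .
\end{equation}
The second then gives $b\le8A_1^2H+18\zeta^2D\le Cn\bar R$. Expanding (\ref{U}),
\[
 U=|Q\mu|^2+2\ip{\epsilon}{Q\mu}+\sum_{i\ne j}Q_{ij}\epsilon_i\epsilon_j
   -2\sum_iQ_{ii}\epsilon_i(\mu-f_0)_i-b .
\]
Hence on $\mathcal E$, for all tenable $f_0$ and all $V_0$ and $V$,
\begin{equation}\label{Uclose}
 \big|\,U-|Q\mu|^2\,\big|\le\tfrac12|Q\mu|^2+Cn\bar R .
\end{equation}

{\em Step 3: the level.} Let $\mu\in\F_0$. On $\mathcal E$, any $f_0\in\N_0$ within
$\zeta$ of $\mu$ is tenable. Take $V_0\in\V_0$ within $\eta$ of $\mu$. Since $Q$
annihilates $V_0$, we have $|Q\mu|^2\le n\eta^2$ for every $V$. By (\ref{budget})
and (\ref{Uclose}), the test accepts on $\mathcal E$ if $A_2$ is large.

{\em Step 4: power against concentrated signals.} From now on
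$\Delta^2\ge A\bar R$, and $\delta=\alpha/64$. Suppose first that
$Ew_{f_*,f_0}(\X)^2\ge\delta\Delta^2$ for every $f_0\in\N_0$. These squares lie in
$[0,4L^2]$. By Chernoff's bound, $|w_{f_*,f_0}|^2\ge n\delta\Delta^2/2$ for all $f_0$,
except with probability $\exp\{H-n\delta\Delta^2/(32L^2)\}$. For large $A$ this
probability is at most $\alpha/2$, and $n\delta\Delta^2/2>4A_1^2H$. By
(\ref{wsmall}), with probability at least $1-\alpha$ no $f_0$ is tenable and the
test rejects.

{\em Step 5: power against the remaining signals.} Otherwise fix $f_1\in\N_0$ such
that $w=w_{f_*,f_1}$ has $Ew(\X)^2<\delta\Delta^2$. Let
$v_i={\rm Var}(\mu(\X_i)\mid\W_i)$, which lies in $[0,L^2]$ and has mean $\Delta^2$.
Let $e_i=E(w(\X_i)^2\mid\W_i)$. Since $f_1$ is a function of $\W$, (\ref{ptw}) gives
$v_i\le2e_i+18\zeta^2$. By the Chernoff and Markov inequalities, for large $A$,
\[
 \sum_iv_i\ge n\Delta^2/2,\qquad \sum_ie_i\le n\Delta^2/16,
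\]
except with probability $\alpha/8+\alpha/4$.

Condition on values $\W_1,\ldots,\W_n$ for which these hold. The projection $\Pi$
onto a space $V_0\in\V_0$ is now fixed, and the coordinates of the vector $\mu$ are
independent. Put $Z=|\mu-\Pi\mu|$. For large $A$, its conditional second moment
satisfies
\[
 EZ^2\ge\sum_i(1-\Pi_{ii})v_i
 \ge\frac{n\Delta^2}{2}-\frac{n\Delta^2}{8}-18\zeta^2D\ge\frac{n\Delta^2}{4}.
\]
Apply Talagrand's inequality and a union bound over $\V_0$. Except with probability
$\alpha/8$, every $V_0$ has
\[
 Z\ge\sqrt n\,\Delta/2-C\sqrt H\ge\sqrt n\,\Delta/3 .
\]
Take $V\in\V$ within $\eta$ of $\mu$. Then for every $V_0$,
\[
 |Q\mu|^2=Z^2-{\rm dist}(\mu,V+V_0)^2\ge n\Delta^2/9-n\eta^2 .
\]
On $\mathcal E$, (\ref{Uclose}) gives $U\ge n\Delta^2/18-Cn\bar R>A_2n\bar R$ for all
tenable $f_0$ and all $V_0$, once $A$ is large. So the test rejects. The excluded
events have total probability at most
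$\alpha/2+\alpha/8+\alpha/4+\alpha/8=\alpha$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item A\"{\i}t-Sahalia, Y., Bickel, P. J. and Stoker, T. M. (2001).
Goodness-of-fit tests for kernel regression with an application to option implied
volatilities. {\em J. Econometrics} 105.
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal
detection. {\em Bernoulli} 8.
\item Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear
hypotheses by model selection. {\em Ann. Statist.} 31.
\item Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension
reduction in high-dimensional non-parametric regression. {\em Electron. J.
Stat.} 2.
\item Comminges, L. and Dalalyan, A. S. (2013). Minimax testing of a composite null
hypothesis defined via a quadratic functional in the model of regression.
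{\em Electron. J. Stat.} 7.
\item Doksum, K. and Samarov, A. (1995). Nonparametric estimation of global
functionals and a measure of the explanatory power of covariates in regression.
{\em Ann. Statist.} 23.
\item Erd\H os, P. and Rado, R. (1960). Intersection theorems for systems of sets.
{\em J. London Math. Soc.} 35.
\item Ingster, Yu. I. and Suslina, I. A. (2003). {\em Nonparametric Goodness-of-Fit
Testing under Gaussian Models}. Springer.
\item Jeong, S. and Ro\v ckov\'a, V. (2022). The art of BART: minimax optimality
over nonhomogeneous smoothness in high dimension. arXiv:2008.06620.
\item Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross
U-statistics. {\em Bernoulli} 30.
\item Kotekal, S. and Gao, C. (2024). Minimax signal detection in sparse additive
models. {\em IEEE Trans. Inform. Theory} 70.
\item Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010).
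On decompositions of multivariate functions. {\em Math. Comp.} 79.
\item Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. (2023).
Additive decoders for latent variables identification and Cartesian-product
extrapolation. {\em NeurIPS} 36.
\item Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric
regression. {\em Ann. Statist.} 36.
\item Lundborg, A. R., Kim, I., Shah, R. D. and Samworth, R. J. (2024). The
projected covariance measure for assumption-lean variable significance testing.
{\em Ann. Statist.} 52.
\item Miller, H. and Hall, P. (2010). Local polynomial regression and variable
selection. arXiv:1006.3342.
\item O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge
University Press.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and
sub-Gaussian concentration. {\em Electron. Commun. Probab.} 18.
\item Schafer, C. M. and Doksum, K. A. (2006). Selecting local models in multiple
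regression by maximizing power. arXiv:math/0612248.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence
testing and the generalised covariance measure. {\em Ann. Statist.} 48.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric
regression. {\em Ann. Statist.} 10.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities
in product spaces. {\em Publ. Math. IH\'ES} 81.
\item Tao, T. and Vu, V. (2006). On random $\pm1$ matrices: singularity and
determinant. {\em Random Structures Algorithms} 28.
\end{list}

\end{document}
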